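# Minimax Optimal Control of Switching Nonlinear Systems with Koopman Operator Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control of an unknown deterministic system with finitely many controls, using Koopman operators fitted by kernel ridge regression from $n$ samples per control. Caldarelli, Kachaiev, Molinari and Rosasco bounded the closed-loop cost of this scheme under a source condition of order $r\in(1/2,1]$. They assume a Lyapunov inequality for the learned feedback and continuity of the value function uniformly in the horizon, and their model error is of order $n^{-1/6}$ at best. We show that the source condition bounds all products of the Koopman operators, and use this to remove both hypotheses. For locally Lipschitz costs with discount factor $\lambda$, the controller with horizon $T$ has sub-optimality gap
$$O\Big(\frac{\lambda^T}{1-\lambda}+\frac{n^{-(r-1/2)}}{(1-\lambda)^2}\Big).$$
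We prove a matching lower bound on the statistical term, valid for all controllers. More generally, we determine the minimax rate for every summable sequence of time weights.

## 1 Introduction and related works

Many feedback design tasks for a system $x_{t+1}=\mathfrak f_{u_t}(x_t)$, with states in $\mathcal X$ and controls in a finite set $\mathcal U$, amount to minimizing a sum of stage costs. After lifting the state to a Hilbert space by a feature map $x\mapsto\psi_x$, the problem reads
$$
\inf_{u_0,u_1,\dots}\ \sum_{t=0}^\infty \ell(t,z_t,u_t),\qquad z_{t+1}=\mathcal K_{u_t}z_t,\quad z_0=\psi_{x_0},\tag{1}
$$
with one Koopman operator $\mathcal K_u$ per control. This switching representation is due to Peitz and Klus [2].

Caldarelli et al. [1] estimate the operators in a reproducing kernel Hilbert space (RKHS) and approximate (1) by model predictive control (MPC). Their main result, [1, Theorem 3.10], compares the closed-loop cost $\mathcal J_\infty$ with the optimal value $V_\infty$:
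$$
\mathcal J_\infty\le\frac{V_\infty+B\,\widehat\xi_T+B\,\rho_\infty(e_n)}{\widehat\alpha_T},\qquad e_n\lesssim n^{-\frac{2r-1}{4r+2}}.\tag{2}
$$
Here $B$ is the sum of the time weights in the cost. This bound leaves three questions open.

First, $\widehat\alpha_T$ and $\widehat\xi_T$ come from an assumed Lyapunov inequality and are not quantified, so (2) does not show that the gap tends to zero. Second, $\rho_\infty$ is an assumed modulus of continuity of the value functions. It is verified in [1, Appendix F] only when $\max_u\|\mathcal K_u\|<1$. That condition drives all lifted trajectories to zero, so it fails whenever $\inf_x\|\psi_x\|>0$. Third, there is no lower bound. We settle these questions for the estimator and the MPC algorithm of [1], changing only the regularization parameter.

Among related results, Moldenhauer et al. [3] prove sub-optimality bounds under model mismatch that are uniform in the horizon. They work in finite dimension, assume cost controllability, and require the mismatch to vanish proportionally at an equilibrium. Stability of MPC with kernel surrogates is established in [4]. Multi-step Koopman error bounds that are uniform in time appear in [5] under a contraction condition, and operator models of stochastic decision processes are analyzed in [6]. Our main bound assumes no equilibrium, controllability or contraction.

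On the statistical side, noiseless regression is known to admit faster rates than noisy regression [7, 8, 9]. Our identification exponent already appears, for online algorithms, in [7, 8]. We need a high-probability version for the ridge estimator and prove it below.

**Contributions**

- We show that the source condition bounds all products of Koopman operators by an explicit constant (Theorem 2.3).
- We bound the gap of the learned MPC for every horizon, with explicit constants. The three control assumptions behind (2) are replaced by one condition on the stage cost, which the cost used in [1] satisfies. The exponent improves from $\frac{2r-1}{4r+2}$ to $\frac{2r-1}{2}$, that is, from $1/6$ to $1/2$ when $r=1$ (Theorem 3.2).
- Under cost controllability, we derive a Lyapunov inequality for the learned feedback with the same coefficient as for the exact model (Theorem 3.4).
- We prove that our rate is minimax optimal (Theorem 3.5 and Corollary 3.6).

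**Outline** Section 2 treats identification, Section 3 treats control, and Section 4 discusses limitations. Proofs are in the appendices.

**Notations** $\|\cdot\|$ is the norm of a vector or the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the order on self-adjoint operators. For a word $w=(u_1,\dots,u_j)$ of length $|w|=j$, we write $\mathcal K_w=\mathcal K_{u_j}\cdots\mathcal K_{u_1}$, and likewise $\widehat{\mathcal K}_w$. The empty word gives the identity.

## 2 Koopman system identification

### 2.1 Koopman lifting in an RKHS

Let $\mathcal H$ be a separable real RKHS on $\mathcal X$ with kernel $k$, and let $\psi_x=k(x,\cdot)$. The maps $\psi$ and $\mathfrak f_u$ are measurable. Each control has a design distribution $\rho_u$, with covariance $\Sigma_u=\int\psi_x\otimes\psi_x\,\rho_u(dx)$.

**Assumption 2.1 (Bounded kernel).** There is $\kappa>0$ with $\|\psi_x\|\le\kappa$ for all $x$.

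**Assumption 2.2 (Source condition).** There are $r\in(1/2,1]$, $G>0$ and operators $A_u$ with $\|A_u\|_{\rm HS}\le G$ such that $\mathcal K_u:=A_u\Sigma_u^{r-1/2}$ satisfies $\mathcal K_u\psi_x=\psi_{\mathfrak f_u(x)}$ for all $x$ and $u$.

These are Assumptions 2.8–2.10 of [1]. Parameters $r_u,G_u$ that depend on the control are covered by taking $r=\min_ur_u$ and $G=\max_uG_u\kappa^{2(r_u-r)}$. Throughout, we set
$$
s:=r-\tfrac12,\qquad M:=\max\{1,\ \kappa G^{1/(2r-1)}\},\qquad\text{so that}\quad G\kappa^{2s}\le M^{2s}.
$$

The operators $\mathcal K_u$ may have norm larger than one. Nevertheless, their products stay bounded.

**Theorem 2.3 (Bounded Koopman products).** Under Assumptions 2.1 and 2.2, $\|\mathcal K_w\|\le M$ for every word $w$.

The proof is in Appendix A.1. It interpolates between the smoothing given by the source condition and the boundedness of true lifted trajectories. This use of a strong and a weak norm is in the spirit of Ionescu Tulcea and Marinescu [10].

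### 2.2 Data-driven dynamics

For each $u$, we draw $x_1,\dots,x_n$ independently from $\rho_u$ and observe their successors. Given $\gamma>0$, the estimator of [1] is
$$
\widehat{\mathcal K}_u:=\operatorname*{arg\,min}_{W\in{\rm HS}(\mathcal H)}\ \frac1n\sum_{i=1}^n\|\psi_{\mathfrak f_u(x_i)}-W\psi_{x_i}\|^2+\gamma\|W\|_{\rm HS}^2.\tag{3}
$$

### 2.3 Learning guarantees

**Theorem 2.4 (Identification rate).** Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$
\max_{u}\|\widehat{\mathcal K}_u-\mathcal K_u\|_{\rm HS}\le G\Big[\Big(\gamma+\frac{\kappa^2}{n}\Big)\Big(2+\log\frac{|\mathcal U|}{\delta}\Big)\Big]^{r-1/2}.
$$

The proof is in Appendix A.2. The choice $\gamma\asymp n^{-1/(2r+1)}$ recovers the rate in (2), but a smaller $\gamma$ does better. Define
$$
\varepsilon_n:=M^{2r}\Big(\frac{4+2\log(|\mathcal U|/\delta)}{n}\Big)^{r-1/2}.\tag{4}
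$$
For any $\gamma\le\kappa^2/n$, the theorem gives, with probability at least $1-\delta$,
$$
\max_u\|\widehat{\mathcal K}_u-\mathcal K_u\|\le\varepsilon_n/M.\tag{5}
$$

**Remark 2.5 (Dependent samples).** The proof uses the sampling rule only through $\mathbb E[\psi_{x_i}\otimes\psi_{x_i}\mid x_1,\dots,x_{i-1}]\succeq\Sigma_u$. A trajectory that starts from $\rho_u$ and restarts from it with probability $\pi$ at each step satisfies this inequality with $\pi\Sigma_u$. Applying the proof to the pair $(\pi\Sigma_u,\pi^{-s}A_u)$ gives (5), and hence all upper bounds below, with $n$ replaced by $\pi n$ in (4).

## 3 Controller design and performance

### 3.1 Optimal control problem

Let $\ell:\mathbb N_0\times\mathcal H\times\mathcal U\to\mathbb R_{\ge0}$. For $T\in\mathbb N\cup\{\infty\}$ and $\mathfrak u=(u_0,u_1,\dots)\in\mathcal U^T$, set
$$
\mathcal J_T(t,z,\mathfrak u):=\sum_{j=0}^{T-1}\ell\big(t+j,\mathcal K_{(u_0,\dots,u_{j-1})}z,u_j\big),\qquad V_T(t,z):=\inf_{\mathfrak u}\mathcal J_T(t,z,\mathfrak u).
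$$
Replacing $\mathcal K$ by $\widehat{\mathcal K}$ defines $\widehat{\mathcal J}_T$ and $\widehat V_T$. The sub-optimality gap of an infinite control sequence from $z_0=\psi_{x_0}$ is
$$
\operatorname{Gap}(\mathfrak u):=\mathcal J_\infty(0,z_0,\mathfrak u)-V_\infty(0,z_0).
$$

**Assumption 3.1 (Stage cost regularity).** There are $\Lambda>0$ and weights $\beta_t\ge0$ with $B:=\sum_t\beta_t<\infty$ such that, for all $t,x,u$ and all $z,z'\in\mathcal H$,
$$
\ell(t,\psi_x,u)\le\Lambda\beta_t,\qquad
|\ell(t,z,u)-\ell(t,z',u)|\le\frac{\Lambda\beta_t}{\kappa^2}\max\{\kappa,\|z\|,\|z'\|\}\,\|z-z'\|.
$$

This assumption involves neither the dynamics nor the data. For a target $x_\star$ and a control penalty $c\ge0$, the cost
$$
\ell(t,z,u)=\beta_t\big(\|z-\psi_{x_\star}\|^2+c(u)\big)\tag{6}
$$
satisfies it with $\Lambda=4\kappa^2+\max_uc(u)$. The cost used in [1] is (6) with $\beta_t=\lambda^t$.

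### 3.2 Approximate MPC algorithm

We analyze [1, Algorithm 2], with ties broken arbitrarily.

> **Algorithm 1.** For $t=0,1,\dots$:
> 1. Observe $z_t=\psi_{x_t}$ and minimize $\widehat{\mathcal J}_T(t,z_t,\cdot)$ over $\mathcal U^T$.
> 2. Apply the first entry $u_t$ of the minimizer to the true system, so that $z_{t+1}=\mathcal K_{u_t}z_t$.

The resulting control sequence is denoted by $\hat{\mathfrak u}_T^{\rm MPC}$.

#### 3.2.1 Performance bound

**Theorem 3.2 (Sub-optimality of Algorithm 1).** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $0<\gamma\le\kappa^2/n$. With probability at least $1-\delta$, simultaneously for all $x_0\in\mathcal X$ and $T\ge1$,
$$
\operatorname{Gap}(\hat{\mathfrak u}_T^{\rm MPC})\le\Lambda\sum_{t\ge T}\beta_t+2\Lambda\sum_{t\ge0}\beta_t\Big[(1+\varepsilon_n)^{2\min\{t,T-1\}}-1\Big].\tag{7}
$$
On the same event, the following hold.

(a) For $T=\lceil1/\varepsilon_n\rceil$,
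$$
\operatorname{Gap}(\hat{\mathfrak u}_T^{\rm MPC})\le14\Lambda\,\Phi(\varepsilon_n),\qquad\text{where}\quad\Phi(\varepsilon):=\sum_{t\ge0}\beta_t\min\{1,t\varepsilon\}.
$$

(b) If $\beta_t=\lambda^t$ with $\lambda\in(0,1)$, then for every $T\ge1$,
$$
\operatorname{Gap}(\hat{\mathfrak u}_T^{\rm MPC})\le\frac{\Lambda\lambda^T}{1-\lambda}+\frac{8\Lambda\,\varepsilon_n}{(1-\lambda)^2}.
$$

The proof is in Appendix B.1. In contrast with (2), the optimal value has coefficient one, and the gap in (a) tends to zero for all summable weights. In (b), any horizon with $\lambda^T\le n^{-1/2}$ attains the rate $n^{-(r-1/2)}$. Thus neither $T$ nor $\gamma$ needs to depend on $r$ or $G$.

The first term in (7) is the classical rolling-horizon error [11, 12]. The second plays the role of a simulation lemma [13]. For Markov models such lemmas rest on the non-expansiveness of transition operators, which we replace by Theorem 2.3.

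**Remark 3.3 (Error propagation).** Let $e=\|(\widehat{\mathcal K}_u-\mathcal K_u)\psi_x\|$. For every word $w$, we have $\|\mathcal K_w\mathcal K_u\psi_x\|\le\kappa$ and $\|\mathcal K_w(\widehat{\mathcal K}_u-\mathcal K_u)\psi_x\|\le Me$. Hence [1, Assumption 3.8] holds for all horizons, with $\rho_\infty(e)=\Lambda B\kappa^{-2}(\kappa+Me)Me$.

When the weights decay slowly, the first term of (7) calls for a long horizon. For the exact model, [1, Theorem 3.4] avoids this through cost controllability, following Grüne and Rantzer [14]. Their coefficient carries over to the learned model.

**Theorem 3.4 (Lyapunov decrease).** In the setting of Theorem 3.2, suppose that for some $C>1$,
$$V_\infty(t,\psi_x)\le C\,\ell(t,\psi_x,u)\qquad\text{for all }t,x,u.$$
Let $2\le T\le1/\varepsilon_n$ satisfy $\alpha:=1-(C-1)^T/C^{T-2}>0$. On the event (5), the closed loop of Algorithm 1 satisfies
$$
V_T(t+1,z_{t+1})-V_T(t,z_t)\le-\alpha\,\ell(t,z_t,u_t)+26\Lambda\varepsilon_n\sum_{j=0}^{T-1}j\beta_{t+j}.
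$$
Consequently,
$$
\mathcal J_\infty(0,z_0,\hat{\mathfrak u}_T^{\rm MPC})\le\frac{V_\infty(0,z_0)+13\Lambda BT^2\varepsilon_n}{\alpha}.
$$

The proof is in Appendix B.2. The first inequality is a time-shifted counterpart of the one postulated in [1, Assumption 3.7].

### 3.3 Minimax lower bound

A *controller* is any rule, possibly randomized, that selects $u_t$ from the training data and the states observed so far. It may know the kernel, the designs and the cost, and it may keep learning in closed loop. Define
$$
M_r:=\Big(\frac{274}{1-2^{-4s}}\Big)^{1/(4s)}.
$$

**Theorem 3.5 (Lower bound).** Let $\mathcal U=\{-1,1\}$, $n\ge1$ and $\delta\in(0,1/8]$. Let $r,\kappa,G$ and $m\in\mathbb N_0$ satisfy $2^mM_r\le M$. There exist a countable state space, a strictly positive definite kernel, a design common to both controls, states $x_0,x_\star$, and two systems satisfying Assumptions 2.1 and 2.2, with the following property.

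For the cost (6) with $c=0$ and any summable weights, every controller incurs, on one of the two systems and with probability greater than $\delta$,
$$
\operatorname{Gap}\ge\frac{\kappa^2}{432}\sum_{t>m}\beta_t\min\Big\{1,\ (t-m)\frac{2^m\varepsilon_n}{M}\Big\}.\tag{8}
$$

The proof is in Appendix C.2. It is a two-point argument based on a region that the sample misses, a device used for imitation learning in [15]. The work lies in making the unseen difference accumulate over time and grow by a factor of order $M$, while respecting the source condition and strict positive definiteness.

To compare the bounds, fix $r,\kappa,G,\delta$ and the weights, and take two controls and the cost (6) with $c=0$. The *minimax gap* $\mathcal E_n$ is the infimum of the numbers $e$ with the following property: for every state space, strictly positive definite kernel, designs and states $x_0,x_\star$, some controller has $\mathbb P(\operatorname{Gap}\le e)\ge1-\delta$ on each system satisfying Assumptions 2.1 and 2.2.

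**Corollary 3.6 (Minimax rate).** Let $M\ge M_r$ and $\delta\le1/8$. For all summable weights and all $n$,
$$
\frac{\kappa^2}{432M}\,\Phi(\varepsilon_n)\le\mathcal E_n\le56\kappa^2\,\Phi(\varepsilon_n).
$$
If $\beta_t=\lambda^t$ and $\lambda^{\log_2M}\ge1/2$, then, up to factors depending only on $r$,
$$
\mathcal E_n\asymp\kappa^2\min\Big\{\frac1{1-\lambda},\ \frac{M^{2r}}{(1-\lambda)^2}\Big(\frac{\log(1/\delta)}{n}\Big)^{r-1/2}\Big\}.
$$
Algorithm 1 attains the upper bounds.

The proof is in Appendix C.3. For discounted costs, the dependence on $n$, $\delta$, $\lambda$ and $M$ is therefore jointly optimal. Slowly decaying weights change the exponent. For $\beta_t=(1+t)^{-a}$, the minimax rate is $\varepsilon_n^{a-1}$ if $1<a<2$, $\varepsilon_n\log(1/\varepsilon_n)$ if $a=2$, and $\varepsilon_n$ if $a>2$.

## 4 Conclusions

The source condition used to learn the Koopman operators also limits how their errors propagate. As a result, ridge regression followed by MPC is minimax optimal under the identification assumptions of [1], without a stability hypothesis.

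Some limitations remain. Assumption 2.2 makes the operators compact, which is restrictive for deterministic dynamics [16]. The hard instances depend on $n$ and $\delta$, so a particular kernel and design may admit faster rates. Our proof of (7) applies to any improved estimate of the form (5). Finally, the lower bound uses two controls and does not show that the term $\log|\mathcal U|$ is necessary.

## A Proofs for Koopman identification

Let $W$ be Hilbert–Schmidt, let $\Sigma\succeq0$ be compact, and let $0<a\le b$. Then
$$
\|W\Sigma^a\|_{\rm HS}\le\|W\|_{\rm HS}^{1-a/b}\,\|W\Sigma^b\|_{\rm HS}^{a/b}.\tag{9}
$$
Indeed, in an orthonormal eigenbasis $(e_j)$ of $\Sigma$ with eigenvalues $\mu_j$, the squared left side is $\sum_j\mu_j^{2a}\|We_j\|^2$, and Hölder's inequality applies.

### A.1 Proof of Theorem 2.3

We use induction on $|w|$. The empty word is covered by $M\ge1$. Otherwise, write $\mathcal K_w=\mathcal K_{w'}\mathcal K_u=W\Sigma_u^s$ with $W=\mathcal K_{w'}A_u$. By induction, $\|W\|_{\rm HS}\le MG$.

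Each $\mathcal K_w\psi_x$ is the feature vector of a state. Therefore
$$
\|W\Sigma_u^r\|_{\rm HS}^2=\|\mathcal K_w\Sigma_u^{1/2}\|_{\rm HS}^2=\int\|\mathcal K_w\psi_x\|^2\rho_u(dx)\le\kappa^2.
$$
Applying (9) with $a=s$ and $b=r$ gives
$$
\|\mathcal K_w\|\le(MG)^{1/(2r)}\kappa^{s/r}=(MG\kappa^{2s})^{1/(2r)}\le(M^{1+2s})^{1/(2r)}=M.\qquad\square
$$

### A.2 Proof of Theorem 2.4

Fix $u$ and omit it from the notation. Put $\tau=n\gamma$ and
$$
P_i:=\Big(I+\tau^{-1}\sum_{j\le i}\psi_{x_j}\otimes\psi_{x_j}\Big)^{-1},\qquad F_i:=\operatorname{tr}(\mathcal KP_i\mathcal K^*).
$$
Since $0\preceq P_i\preceq I$, we have $\|\mathcal KP_i\|_{\rm HS}^2\le F_i$.

Let $\widehat\Sigma$ be the empirical covariance. The optimality condition for (3) is $\widehat{\mathcal K}(\widehat\Sigma+\gamma I)=\mathcal K\widehat\Sigma$. Thus $\mathcal K-\widehat{\mathcal K}=\mathcal KP_n$, and it suffices to bound $F_n$.

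**One-step decrease.** By the Sherman–Morrison formula,
$$
F_i-F_{i+1}=\frac{\|\mathcal KP_i\psi_{x_{i+1}}\|^2}{\tau+\langle\psi_{x_{i+1}},P_i\psi_{x_{i+1}}\rangle}\ge0.
$$
Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$, and let $Z_i=\|\mathcal KP_i\Sigma^{1/2}\|_{\rm HS}^2$. Then $F_i-\mathbb E_iF_{i+1}\ge Z_i/(\tau+\kappa^2)$.

As in analyses of noiseless stochastic gradient descent [8], we close the recursion by interpolation. The source condition and (9) give
$$
F_i=\langle\mathcal KP_i\Sigma^s,A\rangle_{\rm HS}\le G\,\|\mathcal KP_i\|_{\rm HS}^{1-2s}Z_i^{s}\le G\,F_i^{1/2-s}Z_i^s.
$$
With $\nu=1/(2s)\ge1$ and $D=G^{1/s}(\tau+\kappa^2)$, it follows that
$$
\mathbb E_iF_{i+1}\le F_i-F_i^{1+\nu}/D.\tag{10}
$$

**Bound in expectation.** By Jensen's inequality, $\phi_i=\mathbb EF_i$ satisfies $\phi_{i+1}\le\phi_i(1-\phi_i^\nu/D)$. If $\phi_{i+1}>0$, the inequality $(1-y)^{-\nu}\ge1+y$ on $[0,1)$ gives $\phi_{i+1}^{-\nu}\ge\phi_i^{-\nu}+1/D$. Hence $\phi_i\le(D/i)^{2s}$ for $i\ge1$.

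**Bound in probability.** Let $L=2+\log(|\mathcal U|/\delta)$, $b=L/n$ and $a=(Db)^{2s}$. If $b\ge1$, then $F_n\le F_0\le G^2\kappa^{4s}\le a$.

Otherwise, let $i_0=\lceil1/b\rceil\le n$, so that $\phi_{i_0}\le a$ and $i_0b\le2$. Set $Y_i=F_i\mathbf 1\{F_i>a\}$. Since $F_i$ is non-increasing, $Y_{i+1}\le F_{i+1}\mathbf 1\{F_i>a\}$. Then (10) yields $\mathbb E_iY_{i+1}\le(1-b)Y_i$, and
$$
\mathbb P(F_n>a)\le\frac{\mathbb EY_n}{a}\le(1-b)^{n-i_0}\le e^{2-L}=\frac\delta{|\mathcal U|}.
$$
As $\sqrt a=G[(\gamma+\kappa^2/n)L]^s$, a union bound over $u$ completes the proof. $\square$

## B Robust performance bounds

We work on the event (5). Write $\varepsilon=\varepsilon_n$, $q=1+\varepsilon$ and $d_j=q^{2j}-1$. By convexity of the exponential,
$$
d_j\le e^{2j\varepsilon}-1\le6.5\,j\varepsilon\qquad\text{whenever }j\varepsilon\le1.\tag{11}
$$

**Lemma B.1 (Multi-step cost error).** For all $t,x$ and all controls $u,v$,
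$$
|\ell(t,\widehat{\mathcal K}_w\widehat{\mathcal K}_u\psi_x,v)-\ell(t,\widehat{\mathcal K}_w\mathcal K_u\psi_x,v)|\le\Lambda\beta_t(d_j-d_{j-1})\quad\text{if }|w|=j-1,\tag{12}
$$
$$
|\ell(t,\widehat{\mathcal K}_w\psi_x,v)-\ell(t,\mathcal K_w\psi_x,v)|\le\Lambda\beta_td_j\quad\text{if }|w|=j.\tag{13}
$$

*Proof.* We begin with the standard perturbation argument for stable products [17]. Expand $\widehat{\mathcal K}_w$ using $\widehat{\mathcal K}_u=\mathcal K_u+(\widehat{\mathcal K}_u-\mathcal K_u)$. A term with $i$ error factors contains $i+1$ products of true operators, some possibly empty. By Theorem 2.3 and (5), its norm is at most $M^{i+1}(\varepsilon/M)^i$. The binomial formula gives $\|\widehat{\mathcal K}_w\|\le Mq^{|w|}$.

For $|w|=j-1$, we obtain
$$
\|\widehat{\mathcal K}_w\widehat{\mathcal K}_u\psi_x-\widehat{\mathcal K}_w\psi_{\mathfrak f_u(x)}\|\le\kappa\varepsilon q^{j-1}=\kappa(q^j-q^{j-1}).
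$$
Induction on the length then shows that $\|\widehat{\mathcal K}_w\psi_x\|\le\kappa q^{|w|}$ for all $w$ and $x$. By Assumption 3.1, the left side of (12) is at most
$$\Lambda\beta_tq^j(q^j-q^{j-1})\le\Lambda\beta_t(d_j-d_{j-1}).$$
Finally, (13) follows by induction on $j$: replace the first operator using (12), and apply the case $j-1$ at the successor state. $\square$

### B.1 Proof of Theorem 3.2

Let $W_t=\widehat V_T(t,z_t)\ge0$, with minimizer $(v_0,\dots,v_{T-1})$ and $v_0=u_t$. At time $t+1$, consider the candidate $(v_1,\dots,v_{T-1},v)$ with $v$ arbitrary.

For $1\le j\le T-1$, put $w=(v_1,\dots,v_{j-1})$. The old and new predictions for time $t+j$ are $\widehat{\mathcal K}_w\widehat{\mathcal K}_{u_t}z_t$ and $\widehat{\mathcal K}_w\mathcal K_{u_t}z_t$, so (12) compares their costs. By (13), the last stage of the candidate costs at most $\Lambda\beta_{t+T}(1+d_{T-1})$. Hence
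$$
\ell(t,z_t,u_t)\le W_t-W_{t+1}+\Lambda\sum_{j=1}^{T-1}\beta_{t+j}(d_j-d_{j-1})+\Lambda\beta_{t+T}(1+d_{T-1}).
$$
Sum over $t\ge0$. In the double sum, the coefficient of $\beta_i$ telescopes to $d_{\min\{i,T-1\}}$. Thus
$$
\mathcal J_\infty(0,z_0,\hat{\mathfrak u}^{\rm MPC}_T)\le W_0+\Lambda\sum_{i\ge0}\beta_id_{\min\{i,T-1\}}+\Lambda(1+d_{T-1})\sum_{i\ge T}\beta_i.
$$
By (13), $W_0\le V_T(0,z_0)+\Lambda\sum_{i<T}\beta_id_i$. Since $V_T\le V_\infty$, this proves (7).

**Part (a).** Here $(T-1)\varepsilon\le1\le T\varepsilon$. The first term of (7) is at most $\Lambda\Phi(\varepsilon)$. By (11), the second is at most $13\Lambda\Phi(\varepsilon)$.

**Part (b).** If $\varepsilon>(1-\lambda)/5$, the trivial bound $\operatorname{Gap}\le\Lambda/(1-\lambda)$ suffices. Otherwise, $q^2-1\le2.2\,\varepsilon$ and $1-\lambda q^2\ge0.56(1-\lambda)$. Therefore
$$
\sum_{t\ge0}\lambda^td_t=\frac{\lambda(q^2-1)}{(1-\lambda)(1-\lambda q^2)}\le\frac{4\varepsilon}{(1-\lambda)^2},
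$$
and the claim follows from (7). $\square$

### B.2 Proof of Theorem 3.4

We first recall the argument of [14]. Let $\eta_k=(C-1)^k/C^{k-1}$. We claim that $V_{k+1}\le(1+\eta_k)V_k$ at all times and all lifted states $z=\psi_x$.

For $k=1$, this is $V_2\le CV_1$. For $k\ge2$, let $u$ be the first control of a minimizer for $V_k(t,z)$, and abbreviate $\ell=\ell(t,z,u)\ge V_k(t,z)/C$. Dynamic programming and induction give, at $(t,z)$,
$$
V_{k+1}\le\ell+(1+\eta_{k-1})(V_k-\ell)\le V_k+\eta_{k-1}(1-1/C)V_k=(1+\eta_k)V_k.
$$

Put $\eta=\eta_{T-1}$, so that $\alpha=1-(C-1)\eta$. We have $\eta\le C-1$ and $\eta<1/(C-1)$, hence $\eta\le1$.

Now let $\ell_t=\ell(t,z_t,u_t)$ and $\Delta_t=2\Lambda\sum_{j<T}\beta_{t+j}d_j$. By (13), the plan selected at time $t$ has true cost at most $V_T(t,z_t)+\Delta_t$. Thus
$$\ell_t+V_{T-1}(t+1,z_{t+1})\le V_T(t,z_t)+\Delta_t.$$
Using $V_T(t,z_t)-\ell_t\le(C-1)\ell_t$, we get
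$$
V_T(t+1,z_{t+1})\le(1+\eta)\big(V_T(t,z_t)-\ell_t+\Delta_t\big)\le V_T(t,z_t)-\alpha\ell_t+2\Delta_t.
$$
The first assertion follows from (11). Summing over $t$ and using $\sum_{j<T}j\le T^2/2$ gives the second. $\square$

## C Proofs for the lower bound

### C.1 Extension to a strictly positive definite kernel

The next lemma extends a finite set of features at an arbitrarily small cost in the source condition.

**Lemma C.1 (Kernel extension).** Let $\mathcal X$ be a disjoint union of finite nonempty layers $\mathcal X_0,\mathcal X_1,\dots$. Let $\mathcal F$ be a finite family of maps sending each layer into the next, and let the distribution $\rho$ charge every point.

Let $\phi_1,\dots,\phi_d$ be bounded, linearly independent functions whose span $E_0$ is invariant under composition with each $\mathfrak f\in\mathcal F$. Give $E_0$ the inner product that makes the $\phi_i$ orthonormal. Let $\Gamma$ be their Gram matrix in $L^2(\rho)$, viewed as an operator on $E_0$.

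For every $\zeta>0$, there is an RKHS with a strictly positive definite kernel and orthonormal basis $\{\phi_i\}\cup\{\chi_j\}$ such that:

1. $\sum_j\chi_j(x)^2\le\zeta$ for all $x$.
2. With $\Sigma$ the covariance of $\rho$, each $\mathfrak f\in\mathcal F$ admits an operator $A$ satisfying $A\Sigma^s\psi_x=\psi_{\mathfrak f(x)}$ for all $x$, and
$$\|A\|_{\rm HS}^2\le\sum_i\|\Gamma^{-s}(\phi_i\circ\mathfrak f)\|^2+\zeta.$$

*Proof.* List the states as $x^1,x^2,\dots$, layer by layer, and put $E_j=E_{j-1}+\mathbb R\mathbf 1_{\{x^j\}}$. Every preimage of $x^j$ comes earlier in the list. So for $j\ge1$, composition with any $\mathfrak f\in\mathcal F$ maps $E_j$ into $E_{j-1}$.

Whenever $E_j\ne E_{j-1}$, choose $e_j\in E_j$ of unit norm and orthogonal to $E_{j-1}$ in $L^2(\rho)$. Set $\chi_j=\omega_je_j$, where $\omega_j>0$ and $\omega_j^2\|e_j\|_\infty^2\le2^{-j}\zeta$. This gives the first property.

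Series in $\{\phi_i\}\cup\{\chi_j\}$ with square-summable coefficients converge uniformly. By orthogonality in $L^2(\rho)$ and independence of the $\phi_i$, such a series vanishes only if all its coefficients do. These functions are therefore an orthonormal basis of an RKHS $\mathcal H$. It contains the indicator of every point, so its kernel is strictly positive definite.

Since $\langle\Sigma g,g'\rangle_{\mathcal H}=\langle g,g'\rangle_{L^2(\rho)}$, we have $\Sigma=\Gamma\oplus\operatorname{diag}(\omega_j^2)$. As $e_j\circ\mathfrak f\in E_{j-1}$, the norm $\|\Sigma^{-s}(e_j\circ\mathfrak f)\|_{\mathcal H}$ is finite and depends only on the $\omega_i$ with $i<j$. We may thus choose the $\omega_j$ recursively, so small that also
$$\|\Sigma^{-s}(\chi_j\circ\mathfrak f)\|_{\mathcal H}^2\le2^{-j}\zeta\qquad\text{for all }\mathfrak f\in\mathcal F.$$

Define $A^*g=\Sigma^{-s}(g\circ\mathfrak f)$ on basis elements $g$. The Hilbert–Schmidt bound follows by summation. Moreover, $\langle A\Sigma^s\psi_x,g\rangle=g(\mathfrak f(x))$ for each basis element, so $A\Sigma^s\psi_x=\psi_{\mathfrak f(x)}$. $\square$

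### C.2 Proof of Theorem 3.5

Multiplying a kernel by $\kappa^2$ multiplies the cost by $\kappa^2$ and the source norm by $\kappa^{-2s}$, and leaves $M$ unchanged. We may therefore take $\kappa=1$, so that $G=M^{2s}>16$. Set
$$
p=\min\Big\{\frac14,\frac{\log(1/\delta)}{16n}\Big\},\qquad\eta=\min\Big\{1,\frac{2^mGp^s}{12}\Big\}.
$$
If $p=1/4$, then $\eta\ge2/3$. Otherwise, the inequality $4+2\log(2/\delta)\le5\log(1/\delta)$ gives $Gp^s\ge80^{-s}\varepsilon_n/M\ge\varepsilon_n/(9M)$. In both cases,
$$
\eta\ge\tfrac1{108}\min\{1,2^m\varepsilon_n/M\}.\tag{14}
$$

**The two systems.** A state $(t,b,\sigma,y)$ consists of a clock $t$, a flag $b\in\{0,1\}$, a memory $\sigma\in\{-1,0,1\}$, and a vector $y=(y_0,\dots,y_m)\in[-1,1]^{m+1}$. Given a control $u$, write $\sigma^+=u$ if $\sigma=0$, and $\sigma^+=\sigma$ otherwise. For $\theta=\pm1$, define
$$
\mathfrak f_u^\theta(t,b,\sigma,y)=\Big(t+1,\ 1,\ \sigma^+,\ \big((1-\eta)y_0+\eta\theta b\sigma^+,\ y_0,\dots,y_{m-1}\big)\Big).
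$$
Thus the memory stores the first control, and $\theta$ affects a transition only when $b=1$.

Let $\mathcal X_0$ consist of all states with $t=0$ and $y\in\{-1,0,1\}^{m+1}$. Put $\mathcal X_{t+1}=\bigcup_{\theta,u}\mathfrak f_u^\theta(\mathcal X_t)$ and $\mathcal X=\bigcup_t\mathcal X_t$.

Let $\rho_0$ be the law on $\mathcal X_0$ with independent coordinates, where $b$ is Bernoulli$(p)$ and $\sigma,y_0,\dots,y_m$ are uniform on $\{-1,0,1\}$. The design is $\rho=(1-p)\rho_0+p\rho'$, where $\rho'$ is any distribution charging every point of $\mathcal X$.

**The kernel.** With $a_j=2^{j-m-1}$, take the features
$$
g_i=\tfrac12\mathbf 1\{\sigma=i\},\quad g_i'=(b-p)g_i\quad(i=-1,0,1),\qquad h_j=a_jy_j\quad(0\le j\le m).
$$
Their squares sum to at most $\frac14+\frac14+\frac13=\frac56$. Their span is invariant, because for $\mathfrak f=\mathfrak f_u^\theta$,
$$
\begin{aligned}
g_i\circ\mathfrak f&=\sum_{l:\,l^+=i}g_l,\qquad g_i'\circ\mathfrak f=(1-p)\,g_i\circ\mathfrak f,\qquad h_j\circ\mathfrak f=2h_{j-1}\quad(j\ge1),\\
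h_0\circ\mathfrak f&=(1-\eta)h_0+2^{-m}\eta\theta\sum_ii^+(g_i'+pg_i).
\end{aligned}\tag{15}
$$
The features are orthogonal in $L^2(\rho_0)$, with squared norms $1/12$, $p(1-p)/12$ and $2a_j^2/3$ respectively. Apply Lemma C.1 to them and to the four maps $\mathfrak f_u^\theta$, with $\zeta=a_0^2\eta/2\le1/8$. The resulting kernel satisfies $k(x,x)\le1$.

**The source condition.** Since $\rho\ge\frac34\rho_0$, we have $\Gamma\succeq D$, where $D$ is diagonal with entries $1/16$ on $g_i$, $p/22$ on $g_i'$ and $a_j^2/2$ on $h_j$. The Löwner–Heinz theorem [18] states that $X\mapsto X^a$ preserves the order of positive matrices for $0\le a\le1$. Hence $\Gamma^{-2s}\preceq D^{-2s}$.

The entries of $D^{-2s}$ are at most $16$, $22p^{-2s}$ and $2a_j^{-4s}$ respectively. By (15) and Lemma C.1, each of the four operators $A$ satisfies
$$
\begin{aligned}
\|A\|_{\rm HS}^2&\le48+48+10\sum_{j=0}^ma_j^{-4s}+4^{-m}\eta^2\,(66p^{-2s}+48p^2)+\zeta\\
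&\le\frac{137\cdot2^{4sm}}{1-2^{-4s}}+69\cdot4^{-m}\eta^2p^{-2s}\\
&\le\tfrac12(2^mM_r)^{4s}+\tfrac{69}{144}G^2\ \le\ G^2.
\end{aligned}
$$
The second line uses $\sum_ja_j^{-4s}\le4\cdot2^{4sm}/(1-2^{-4s})$ and $48p^2\le3$. Both systems therefore satisfy Assumption 2.2.

**Cost of a wrong first control.** Take $x_0=(0,1,0,(0,\dots,0))$ and $x_\star=(0,1,0,(1,\dots,1))$. Put $v_t=1-(1-\eta)^t$ for $t\ge1$, and $v_t=0$ for $t\le0$. Whatever the later controls are, the state at time $t\ge1$ has
$$b=1,\qquad\sigma=u_0,\qquad y_j=\theta u_0v_{t-j}.$$

Expand $\|\psi_{x_t}-\psi_{x_\star}\|^2$ in the orthonormal basis, and subtract its value for $u_0=\theta$ from its value for $u_0=-\theta$.

- The contributions of $g_i$ and $g_i'$ cancel by symmetry.
- The contributions of the $\chi_j$ lie in $[0,4\zeta]$ for each choice of $u_0$.
- The $h_j$ contribute the difference $S_t=4\sum_ja_j^2v_{t-j}$.

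Keeping only $j=0$ gives $S_t\ge4a_0^2\eta=8\zeta$, and keeping only $j=m$ gives $S_t\ge v_{t-m}$. The total difference is thus at least $S_t/2\ge v_{t-m}/2$. At time $0$ the two costs agree. Since $v_j\ge\frac12\min\{1,j\eta\}$ for $j\ge1$, the choice $u_0=-\theta$ yields
$$
\operatorname{Gap}\ge\frac14\sum_{t>m}\beta_t\min\{1,(t-m)\eta\}.
$$
By (14), this implies (8).

**Probability of a wrong first control.** Let $\Omega$ be the event that all $2n$ sampled inputs have $b=0$. Since $\rho(b=1)\le2p\le1/2$,
$$
\mathbb P(\Omega)\ge(1-2p)^{2n}\ge e^{-8np}\ge\sqrt\delta.
$$
Run both systems with the same sampled inputs and the same randomness of the controller. On $\Omega$ the training data coincide, so the first controls coincide. Therefore
$$
\mathbb P_{\theta=1}(u_0=-1)+\mathbb P_{\theta=-1}(u_0=1)\ge\sqrt\delta>2\delta,
$$
and one of these probabilities exceeds $\delta$. $\square$

### C.3 Proof of Corollary 3.6

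The upper bound is Theorem 3.2(a) with $\Lambda=4\kappa^2$. For $0<a\le1$, we have $\Phi(a\varepsilon)\ge a\Phi(\varepsilon)$. The first lower bound therefore follows from Theorem 3.5 with $m=0$.

For $\beta_t=\lambda^t$, take the largest $m$ with $2^mM_r\le M$. Then $2^m/M>1/(2M_r)$ and $\lambda^m\ge1/2$. The right side of (8) is
$$
\frac{\kappa^2\lambda^m}{432}\,\Phi\Big(\frac{2^m\varepsilon_n}{M}\Big)\ge\frac{\kappa^2}{1728M_r}\,\Phi(\varepsilon_n).
$$

It remains to compare $\Phi(\varepsilon)$ with $Q=\min\{(1-\lambda)^{-1},\varepsilon(1-\lambda)^{-2}\}$. Summing $\lambda^t$ and $t\varepsilon\lambda^t$ shows that $\Phi(\varepsilon)\le Q$. The hypotheses imply $\lambda\ge1/2$, so for $\varepsilon\le1$,
$$
\Phi(\varepsilon)\ge\sum_{t\ge1}\lambda^t\big(1-(1-\varepsilon)^t\big)=\frac{\lambda\varepsilon}{(1-\lambda)(1-\lambda+\lambda\varepsilon)}\ge\frac Q4.
$$
For $\varepsilon>1$, we have $\Phi(\varepsilon)=\lambda/(1-\lambda)\ge Q/2$. Finally, $4+2\log(2/\delta)$ lies between $2\log(1/\delta)$ and $5\log(1/\delta)$, so substituting (4) gives the stated rate. $\square$

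## References

[1] E. Caldarelli, O. Kachaiev, C. Molinari, L. Rosasco. Learning to control switching nonlinear systems with Koopman operator regression. arXiv:2607.11344, 2026.

[2] S. Peitz, S. Klus. Koopman operator-based model reduction for switched-system control of PDEs. *Automatica* 106, 2019.

[3] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521, 2026.

[4] I. Schimperna, K. Worthmann, M. Schaller, L. Bold, L. Magni. Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework. arXiv:2505.05951, 2025.

[5] W. Tang. Koopman–Nemytskii operator of nonlinear controlled systems and its learning for controller synthesis. arXiv:2503.18269, 2025.

[6] P. Novelli, M. Pratticò, M. Pontil, C. Ciliberto. Operator world models for reinforcement learning. arXiv:2406.19861, 2024.

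[7] M. Griebel, P. Oswald. Stochastic subspace correction in Hilbert space. arXiv:1712.02111, 2017.

[8] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.

[9] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.

[10] C. T. Ionescu Tulcea, G. Marinescu. Théorie ergodique pour des classes d'opérations non complètement continues. *Annals of Mathematics* 52, 1950.

[11] O. Hernández-Lerma, J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control* 35, 1990.

[12] J. M. Alden, R. L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research* 40, 1992.

[13] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

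[14] L. Grüne, A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control* 53, 2008.

[15] N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[16] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

[17] R. D. Richtmyer, K. W. Morton. *Difference Methods for Initial-Value Problems*, 2nd ed. Interscience, 1967.

[18] R. Bhatia. *Matrix Analysis*. Springer, 1997.
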